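# Enclosing Responders with a Finite Committee in Matched-Pair Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The active matched-pair design MPED-RobustCAL returns a set of ε-accurate classifiers whose positive regions together enclose all treatment responders. That set may be infinite, and the practical version of the design replaces it with a committee of $K$ classifiers. We determine what this replacement costs in a linear model.

In the model, the responders form a halfspace of mass about $p$ whose boundary lies in a known band. The $d+1$ covariates are uniform on a cube or have a similar log-concave law, and the label noise is bounded. We consider designs that enroll at random from adaptively chosen regions of mass at least $p/4$. For small ε, the optimal number of pairs needed to output $K$ halfspaces, each ε-accurate, whose union misses responder mass at most $\tau\le\epsilon$ is of order

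$$
\frac{pd}{\epsilon}\sqrt{1+\frac{L}{\log(2+K/L)}},\qquad L=\min\Big\{d,\ \log\frac{e\epsilon}{\tau}\Big\}.
$$

For exact enclosure, $d$ members are therefore no better in order than one, and the rate $pd/\epsilon$ requires exponentially many. If the members may be arbitrary classifiers, order $\sqrt d$ of them are necessary and sufficient for that rate. We also derive a lower bound for a bootstrap committee, and give classes of VC dimension one on which committees drawn from the class have a cost that grows like $1/(K\tau)$.

## 1 Introduction

A matched-pair experimental design (MPED) compares treatment and control within pairs of similar participants. When only part of the population responds, enrollment can be steered toward that part. Steering too narrowly leaves responders out and understates how widely the treatment applies.

Li, Dasarathy and Berisha (2025), henceforth LDB, address this with MPED-RobustCAL, which enrolls a participant whenever some surviving classifier predicts a response. Their Theorem 4.5 shows that the survivors become accurate while their union continues to enclose the responders. The proof keeps every classifier that the data have not ruled out. Their implementation keeps ten classifiers trained on bootstrap samples. It is natural to ask whether the theorem can be strengthened to cover a small committee, perhaps under a better training rule.

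**Related Work.** Query by committee (Seung et al., 1992; Freund et al., 1997) and query by bagging (Abe and Mamitsuka, 1998) use a committee to find informative points and do not require its union to contain the target. One-sided guarantees arise in disagreement-based learning and selective classification (Hanneke, 2014; Gelbhart and El-Yaniv, 2019). Allowing a small error shrinks the uncertain region (Balcan et al., 2007; Zhang and Chaudhuri, 2014). These results, like the minimax bounds of Hanneke and Yang (2015), do not limit the number of classifiers. Ensemble size has been studied for other goals, including bandit exploration (Janz et al., 2024) and robust learning (Montasser, 2026).

The closest earlier results are geometric. For nearby halfspaces through the origin, exact enclosure means that the target's normal vector lies in the cone spanned by the members' normals. Kuchibhotla et al. (2024) use hulls of estimators as confidence sets, and Kabluchko and Zaporozhets (2020) compute containment probabilities for Gaussian polytopes. The factor $\sqrt{d/\log(2+K/d)}$ in our exact-enclosure bound is the one in the classical volume estimate for polytopes with few vertices (Bárány and Füredi, 1988; Carl and Pajor, 1988; Gluskin, 1989). Hull containment is no longer necessary once the members have intercepts on a bounded domain, or once a few responders may be missed. Our lower bound covers both situations.

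**In this paper**, we treat committee size as a resource alongside the label budget. We make three contributions.

- In the linear model of Section 3, we find the label complexity up to constants for every committee size and every tolerance $\tau\le\epsilon$. We do so for linear and for unrestricted members (Theorems 4.1 and 4.2). The lower bounds allow any training rule and any design whose enrollment regions have mass at least $p/4$.
- For every VC class, we show that $K$ members reduce the expected missed mass to $1/K$ of the disagreement mass. The resulting dependence of the label complexity on $K$ and $\tau$ cannot be improved in general by such designs (Theorem 4.4).
- We give a committee that attains the bounds for the linear model. We also show that a bootstrap committee of rate-optimal empirical risk minimizers needs exponential size to enclose the responders (Section 5).

## 2 Preliminaries

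### 2.1 Data model

A participant with covariates $\mathbf X\sim P$ and assignment $A\in\{0,1\}$ has outcome

$$
Y^A(\mathbf X)=A\,\Delta(\mathbf X)+f(\mathbf X)+E,\qquad E\sim\mathcal N(0,\sigma^2),
$$

where $\Delta\ge0$ and the noise is independent across participants. Pairs are matched exactly. For a threshold $\gamma>0$, the responders are $\Omega=\{\Delta\ge\gamma\}$, and $q^*$ is the indicator of $\Omega$. A pair receives the label $\tilde Z=1$ if its treated outcome exceeds its control outcome by at least $\gamma$, and $\tilde Z=0$ otherwise. The Bayes classifier for this label is $q^*$. The *error* of a classifier $q$ is $P(q\ne q^*)$.

**Assumption 2.1 (Bounded noise; Massart and Nédélec, 2006).** For a fixed $a>1$, we have $|\Pr(\tilde Z=1\mid\mathbf X)-\tfrac12|\ge 1/(2a)$ almost surely.

### 2.2 The enclosure guarantee

For a set $\mathcal C$ of classifiers, let $\hat\Omega(\mathcal C)=\bigcup_{q\in\mathcal C}\{q=1\}$, and let $\mathrm{DIS}(\mathcal C)$ be the set where two members disagree. For a class $\mathbb C\ni q^*$ of VC dimension $d_{\rm vc}$, the disagreement coefficient is

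$$
\theta=1\vee\sup_{r>0}\frac{P\big(\mathrm{DIS}\{q\in\mathbb C:P(q\neq q^*)\le r\}\big)}{r}.
$$

By Theorem 4.5 of LDB and its proof, with probability $1-\delta$ MPED-RobustCAL returns a set $\mathcal C\ni q^*$ whose members all have error at most ε. In particular, $\Omega\subseteq\hat\Omega(\mathcal C)$. The number of pairs used is

$$
O\!\left(\frac{P(\Omega)}{\epsilon}\Big(d_{\rm vc}\log(e\theta)+\log\frac1\delta\Big)\right), \tag{1}
$$

plus a term polylogarithmic in $1/\epsilon$. The theorem places no bound on $|\mathcal C|$.

## 3 Problem Setup

A *design* with budget $n$ runs for $n$ rounds. In each round it chooses a region from the past data, possibly at random. It draws a pair from $P$ conditioned on that region and observes both outcomes. At the end it outputs a nonempty committee of at most $K$ classifiers. The design may know $P$. Both algorithms of LDB sample in this way when the participant pool is large.

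**Definition 3.1.** A design is *broad* if every region it enrolls from has mass at least $p/4$.

All our targets have mass at least $p/2$, so a region containing half of the responders qualifies. Any design can be made broad by replacing each smaller region with the whole population. This changes nothing on runs in which enrollment always encloses the responders.

**Definition 3.2.** A committee $\mathcal C$ is *$(\epsilon,\tau)$-good* if every member has error at most ε and $P(\Omega\setminus\hat\Omega(\mathcal C))\le\tau$.

The case $\tau=0$ is the accuracy and enclosure guarantee of LDB. In general, a good committee has true positive rate at least $1-\tau/P(\Omega)$.

Our main model is a higher-dimensional analogue of LDB's synthetic experiment, which has uniform covariates and a linear boundary. Let $\mathbf X=(T,V)$, where $T$ is uniform on $[0,1]$ and $V\in\mathbb R^d$ is independent of $T$. We write $|\cdot|$ for the Euclidean norm.

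**Assumption 3.3.** The vector $V$ has a symmetric log-concave density. For a fixed $\kappa\ge1$, this density is at most $\kappa^d$, we have $|V|\le\kappa\sqrt d$, and every unit vector $w$ satisfies

$$
\mathbb E\langle w,V\rangle^2\ge\kappa^{-2},\qquad P(|\langle w,V\rangle|>s)\le2e^{-s^2/\kappa^2}\quad(s\ge0).
$$

The uniform law on $[-1,1]^d$ satisfies this with $\kappa=2$.

For $\beta=(b,w)$, put $h_\beta(v)=b+\langle w,v\rangle$ and $q_\beta(t,v)=\mathbf 1\{t\le h_\beta(v)\}$. Given $0<p\le\frac12$, let

$$
\mathcal H_p=\{(b,w):\ |b-p|+\kappa\sqrt d\,|w|\le p/2\}.
$$

An *instance* is a data model that satisfies Assumption 2.1 and has $q^*=q_{\beta^*}$ for some $\beta^*\in\mathcal H_p$. Its boundary lies in the band $p/2\le t\le3p/2$. Lower bounds for this family also hold for every larger family of targets.

Let $\Lambda_{\rm lin}$ be the least budget with which a broad design outputs an $(\epsilon,\tau)$-good committee of at most $K$ affine halfspaces, with probability at least $1-\delta$ on every instance. Define $\Lambda_{\rm any}$ in the same way with arbitrary measurable classifiers as members.

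Throughout, $c$, $C$ and the constants implied by $\asymp$ are positive and depend only on $a$ and $\kappa$.

## 4 Label Complexity of a Finite Committee

### 4.1 Linear targets

The next two theorems hold for all $d,K\ge1$ in the range

$$
0<\epsilon\le c_0\,p/\sqrt d,\qquad 0\le\tau\le\epsilon,\qquad e^{-d}\le\delta\le\tfrac12, \tag{2}
$$

where $c_0>0$ depends only on $a$ and $\kappa$. Put $L=\min\{d,\log(e\epsilon/\tau)\}$, with $L=d$ when $\tau=0$. Thus $1\le L\le d$.

**Theorem 4.1 (Linear members).** Under Assumptions 2.1 and 3.3, in the range (2),

$$
\Lambda_{\rm lin}\asymp\frac{pd}{\epsilon}\,\Psi_{\rm lin},\qquad \Psi_{\rm lin}=\sqrt{1+\frac{L}{\log(2+K/L)}}.
$$

**Theorem 4.2 (Unrestricted members).** Under the same conditions,

$$
\Lambda_{\rm any}\asymp\frac{pd}{\epsilon}\,\Psi_{\rm any},\qquad \Psi_{\rm any}=1+\frac{\sqrt L}{K}.
$$

The lower bounds are proved in Appendix B and the upper bounds in Appendix C. For exact enclosure and $d\ge2$, the theorems give the following orders.

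| Members | Committee size | Pairs needed |
|---|---|---|
| Halfspaces | $1\le K\le d$ | $p\,d^{3/2}/\epsilon$ |
| Halfspaces | $K=d^2$ | $p\,d^{3/2}/(\epsilon\sqrt{\log d})$ |
| Halfspaces | $K\ge e^{d}$ | $pd/\epsilon$ |
| Unrestricted | $K\ge\sqrt d$ | $pd/\epsilon$ |

**Remark 4.3 (Comparison with LDB).** For affine halfspaces in this model, $\theta\le C(\sqrt d+1/p)$. Indeed, by Lemma A.1, a halfspace of error $r\le cp$ has its boundary within $Cr\sqrt d$ of the true one.

Fix $p$ and $\delta$, and let $d$ be large. Then (1) is $O(pd\log d/\epsilon)$. Theorem 4.1 shows that this bound can be improved by the factor $\log d$ and no more. It also shows that a broad design needs

$$
K\ge\exp\big(c_p\,d/\log^2d\big)
$$

halfspaces to achieve accuracy and exact enclosure within this bound, where $c_p>0$ may depend on $p$. No training rule extends LDB's theorem to committees of size polynomial in $d$.

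**How does the lower bound work?** Each accurate halfspace reaches only about ε beyond the true boundary at a typical $v$. On a set of $v$ of probability $e^{-L/8}$, all $K$ members together reach no further than $s\asymp\epsilon\sqrt{\log(2+K/L)}$. The committee must still cover almost all responders over that set. We show that the slopes of the targets for which it does so fill no more volume than a ball of radius $Cs/\sqrt L$. A good committee therefore locates the target to precision $\epsilon/\Psi_{\rm lin}$ in the sense of volume, and the design must pay for that precision.

### 4.2 Arbitrary classifier classes

For halfspaces, the cost grows at most like $\sqrt{\log(1/\tau)}$. For other classes it can grow like $1/\tau$.

**Theorem 4.4.**

(a) Let $P$ be any covariate law and $\mathcal C$ any nonempty set of classifiers of finite VC dimension. There is a distribution on $\mathcal C$, depending only on $\mathcal C$, $P$ and $K$, with the following property. For every $q^*\in\mathcal C$, the union of $K$ independent draws misses expected responder mass at most $P(\mathrm{DIS}(\mathcal C))/K$.

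(b) Let $1\le\vartheta\le K$, $0<p\le\frac12$ and $0<\tau\le p/(16K)$. There are a covariate law and a class of VC dimension one in which every target has mass in $[p,2p]$ and $\theta\le5\vartheta$, such that the following holds. Suppose that a broad design outputs at most $K$ members of the class and, for every target under Assumption 2.1, misses mass at most $\tau$ with probability at least $\frac12$. Then its budget is at least $c\,p\vartheta/(K\tau)$.

To apply part (a), run MPED-RobustCAL with $\delta=\frac14$ to accuracy $\min\{\epsilon,K\tau/(4\theta)\}$ and draw the committee from its output. By Markov's inequality, the committee is $(\epsilon,\tau)$-good with probability at least $9/16$. The leading term of the cost is

$$
O\!\left(P(\Omega)\,d_{\rm vc}\log(e\theta)\,\max\Big\{\frac1\epsilon,\frac{\theta}{K\tau}\Big\}\right).
$$

Part (b) shows that the term $P(\Omega)\theta/(K\tau)$ is necessary in the worst case when $K\ge\theta$. The proof is in Appendix E.

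## 5 Instantiation of the Committee

The optimal committee in the linear model needs only one fitted classifier, which is then perturbed by a prescribed amount. The constants $C_1,C_2,C_3$ below are fixed in Appendix C. So are the unit vectors $g_k$, which do not depend on the data.

> **Algorithm 1: Perturbed committee**
>
> 1. Enroll $n$ pairs at random from $\{t\le3p/2\}$, which encloses $\Omega$.
> 2. Let $\hat\beta$ minimize the number of misclassified labels over a fixed maximal $(pd/n)$-separated subset of $\mathcal H_p$. Put $\hat h=h_{\hat\beta}$, $r=C_1pd/n$ and $s=r(1+2\kappa\sqrt L)$.
> 3. *Linear members, $K<C_2L$.* Return the single halfspace $\{t\le\hat h(v)+s\}$.
> 4. *Linear members, $K\ge C_2L$.* Put $\lambda^2=\min\{L,\frac14\log(K/L)\}$ and $\varrho=C_3r\sqrt L/\lambda$. Return the halfspaces $\{t\le\hat h(v)+r+\varrho\langle g_k,v\rangle\}$ for $k=1,\dots,K$.
> 5. *Unrestricted members.* Return the sets $\{t\le\hat h(v)\}\cup\{(k-1)s/K<t-\hat h(v)\le ks/K\}$ for $k=1,\dots,K$.

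**Proposition 5.1.** Under the conditions of Theorem 4.1, let $\Psi$ be $\Psi_{\rm lin}$ or $\Psi_{\rm any}$, according to the type of member. If $n\ge Cpd\Psi/\epsilon$, then Algorithm 1 returns an $(\epsilon,\tau)$-good committee with probability at least $1-e^{-3d}$.

**Bootstrap committees.** Algorithm 1 deliberately makes its members less accurate than the fitted classifier. The next result shows that a small linear committee has to do this. It also shows that resampling the data in Step 2 does not do it.

**Corollary 5.2.** Suppose that Assumptions 2.1 and 3.3 hold.

(a) Let a broad design with budget $n$ output $K$ halfspaces. Suppose that on every instance, with probability at least $\frac56$, they all have error at most $\epsilon=\rho\,pd/n\le c_0p/\sqrt d$. If $C\rho^2\log(K+2)<d$, then on some instance their union misses responder mass greater than

$$
\epsilon\,(K+2)^{-C\rho^2}
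$$

with probability at least $\frac13$.

(b) Enroll $n\ge Cd^{3/2}$ pairs as in Step 1, and form a committee by applying the minimization in Step 2 to $K$ bootstrap resamples of size $n$. If $\log(K+2)\le cd$, then on some instance the committee misses responder mass greater than $(pd/n)(K+2)^{-C}$ with probability at least $\frac13$.

Part (a) holds for every training rule. Part (b) concerns the stated learner and enrollment region. We do not analyze the particular logistic regressions or trees used by LDB, and our constants are not calibrated to the dimensions of their experiments. The proof is in Appendix D.

## 6 Conclusion

The enclosure guarantee of MPED-RobustCAL depends on keeping a very large set of classifiers. For broad designs in the linear model, exact enclosure by polynomially many accurate halfspaces costs at least a factor of order $\sqrt{d/\log d}$ more pairs than enclosure by an unlimited committee. A tolerance for missed responders replaces $d$ in the formula for the overhead by $\min\{d,\log(e\epsilon/\tau)\}$. Unrestricted members remove the overhead at size $\sqrt d$. Our lower bounds do not cover designs that concentrate enrollment near the boundary, and we make no claim about computational efficiency.

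## Appendix A. Geometric Lemmas

For a measurable $U\subseteq\mathbb R^d$, let $\operatorname{vrad}(U)$ be the radius of a ball with the same volume. A ball of radius $R$ has volume at most $(R\sqrt{2\pi e/d})^d$. We use two published results.

**Log-concavity** (Prékopa, 1973). A measure $\nu$ with a log-concave density satisfies $\nu(xD+(1-x)D')\ge\nu(D)^x\nu(D')^{1-x}$ for convex sets $D,D'$ and $x\in(0,1)$.

**Moment-entropy inequality** (Lutwak, Yang and Zhang, 2004, for Rényi order $\infty$). Let $m\ge1$. Among independent random vectors $\xi,\xi'\in\mathbb R^d$ with densities bounded by $M,M'$, the moment $\mathbb E|\langle\xi,\xi'\rangle|^m$ is smallest when they are uniform on the centered balls of volumes $1/M$ and $1/M'$.

If these balls have radii $R,R'$ and $\Gamma$ is a standard Gaussian vector, the minimum equals

$$
(RR')^m\Big(\frac d{d+m}\Big)^2\,\frac{\mathbb E|\Gamma_1|^m}{\mathbb E|\Gamma|^m}.
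$$

For $1\le m\le d$, standard Gaussian moment bounds therefore give

$$
\big(\mathbb E|\langle\xi,\xi'\rangle|^m\big)^{1/m}\ge c\,RR'\sqrt{m/d}. \tag{3}
$$

**Lemma A.1.** Let $\beta^*\in\mathcal H_p$. Every $\beta\in\mathbb R^{d+1}$ satisfies

$$
c\min\{|\beta-\beta^*|,\,p\}\le P(q_\beta\ne q_{\beta^*})\le\|h_\beta(V)-h_{\beta^*}(V)\|_{L^2}\le C|\beta-\beta^*|.
$$

An affine halfspace that is not almost surely equal to some $q_\beta$ has error at least $p/2$.

*Proof.* Put $W=h_\beta(V)-h_{\beta^*}(V)$. Since $h_{\beta^*}(V)\in[p/2,1-p/2]$, the error conditional on $V$ lies between $\min\{|W|,p/2\}$ and $|W|$. Assumption 3.3 gives

$$
\mathbb EW^2\ge\kappa^{-2}|\beta-\beta^*|^2,\qquad \mathbb EW^4\le C|\beta-\beta^*|^4.
$$

The upper bounds follow. The Paley–Zygmund inequality gives $P(|W|\ge c|\beta-\beta^*|)\ge c$, which proves the lower bound.

For any other halfspace, each section at fixed $v$ is empty or an interval ending at $1$. Such a section differs from $[0,h]$ in length at least $\min\{h,1-h\}$. ∎

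The next lemma uses the entropy and pigeonhole argument of Spencer (1985).

**Lemma A.2.** Let $|w_1|,\dots,|w_K|\le1$, let $m>0$, and put $s=\kappa\sqrt{6\log(2+K/m)}$. Then

$$
P\Big(\max_k|\langle w_k,V\rangle|\le s\Big)\ge e^{-m}.
$$

*Proof.* Let $N_k$ be the nearest integer to $\langle w_k,V\rangle/(2s)$, and put $x=e^{-s^2/\kappa^2}=(2+K/m)^{-6}$. For $j\ge1$ we have $P(|N_k|\ge j)\le2x^j$, so $\mathbb E|N_k|\le4x$. Bounding the entropy of $N_k$ by its cross-entropy with the law $j\mapsto\frac{1-x}{1+x}x^{|j|}$ on $\mathbb Z$ gives

$$
H(N_k)\le\log\frac{1+x}{1-x}+4x\log\frac1x\le4x\Big(1+\log\frac1x\Big)\le8\sqrt x\le\frac mK.
$$

Thus $(N_1,\dots,N_K)$ has entropy at most $m$, and some value $(n_1,\dots,n_K)$ has probability at least $e^{-m}$. The convex set

$$
D=\{v:|\langle w_k,v\rangle-2sn_k|\le s\text{ for all }k\}
$$

has at least this probability, and so does $-D$. The set in the lemma contains $\frac12D+\frac12(-D)$, so log-concavity completes the proof. ∎

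The third lemma is the main step. It is related to results on super-Gaussian marginals (Paouris, 2012; Klartag, 2017). Here we need a volume bound for the exceptional vectors after restricting to an arbitrary set of exponentially small probability.

**Lemma A.3.** Let $1\le m\le d$ and $z>0$. Let $G\subseteq\mathbb R^d$ be measurable with $P(V\in G)\ge e^{-m}$. Suppose that every $u$ in a bounded measurable set $U$ satisfies

$$
P\big(V\in G,\ |\langle u,V\rangle|>z\big)\le e^{-6m}.
$$

Then $\operatorname{vrad}(U)\le Cz/\sqrt m$.

*Proof.* We may assume that $U$ has positive volume.

*Step 1: replace $G$ by a convex set.* Put $J=\lceil4e^{2m}\rceil$. Draw $u_1,\dots,u_J$ and $u$ independently and uniformly from $U$, and let

$$
G'=\{v:|\langle u_j,v\rangle|\le z\text{ for all }j\le J\}.
$$

For every realization, a union bound inside $G$ gives

$$
P(V\in G')\ge e^{-m}-Je^{-6m}\ge e^{-m}/2.
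$$

Let $\pi(v)=\Pr_u(|\langle u,v\rangle|>z)$. Averaging over all the draws and over $V$,

$$
\Pr\big(V\in G',\ |\langle u,V\rangle|>z\big)=\mathbb E\big[\pi(V)(1-\pi(V))^J\big]\le1/J.
$$

Fix $u_1,\dots,u_J$ for which this bound holds conditionally. Let $\nu$ be the law of $V$ given $V\in G'$. It is symmetric and log-concave, with density at most $2e^m\kappa^d\le(2e\kappa)^d$.

By Markov's inequality, there is a subset $U'\subseteq U\setminus\{0\}$ with at least half the volume of $U$ on which

$$
\nu\big(|\langle u,\cdot\rangle|>z\big)\le\frac{2/J}{e^{-m}/2}\le e^{-m}.
$$

*Step 2: pass from tails to moments.* Fix $u\in U'$. The function

$$
F(y)=\nu(|\langle u,\cdot\rangle|>y)=2\nu(\langle u,\cdot\rangle>y)
$$

is log-concave on $[0,\infty)$, and $F(0)=1$. Hence $F(yz)\le e^{-my}$ for $y\ge1$. It follows that

$$
\int|\langle u,v\rangle|^m\,d\nu(v)\le z^m\Big(1+\int_0^\infty my^{m-1}e^{-my}\,dy\Big)\le2z^m.
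$$

*Step 3: compare with balls.* Apply (3) with $\xi$ uniform on $U'$ and $\xi'\sim\nu$. The corresponding radii satisfy $R\ge\operatorname{vrad}(U)/2$ and $R'\ge c\sqrt d$. We obtain $2z\ge c\sqrt m\operatorname{vrad}(U)$. ∎

## Appendix B. Proof of the Lower Bounds in Theorems 4.1 and 4.2

Let $\Psi$ be the factor in the relevant theorem. We use the targets $\beta^*=(p,u)$ with $|u|\le R_0:=p/(2\kappa\sqrt d)$. Write $h_u$ for the boundary of such a target and $\Omega_u$ for its responder set.

**Step 1: one committee is good for only a small volume of targets.** Fix a committee, and let $U$ be the closed set of those $u$ for which it is $(\epsilon,\tau)$-good. We claim that

$$
\operatorname{vrad}(U)\le C_*\,\epsilon/\Psi \tag{4}
$$

for a constant $C_*$ that does not depend on $c_0$, once $c_0$ is small enough.

Assume that $U$ is nonempty and fix $u_0\in U$. For any $u\in U$, the sets $\Omega_u$ and $\Omega_{u_0}$ are both within ε of the first member. Lemma A.1 gives $|u-u_0|\le C\epsilon$, so

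$$
\operatorname{vrad}(U)\le C\epsilon. \tag{5}
$$

This proves (4) when $L<8$, because $\Psi$ is then bounded.

Suppose that $L\ge8$, and put $m=L/8\in[1,d]$. Let $\phi(v)$ be the length of the section $\{t\in[0,1]:(t,v)\in\hat\Omega\}$. We find a symmetric set $G$ and a number $s\ge\epsilon$ such that

$$
P(V\in G)\ge e^{-m},\qquad \phi\le h_{u_0}+s\ \text{ on }G. \tag{6}
$$

- *Linear members.* By Lemma A.1, each member is some $q_{(b_k,w_k)}$ with $|b_k-p|\le C\epsilon$ and $|w_k-u_0|\le C\epsilon$. Apply Lemma A.2 to the vectors $(w_k-u_0)/(C\epsilon)$, and intersect the resulting set with $\{|v|\le\kappa\sqrt d\}$. On this set all members' boundaries are at most $h_{u_0}+s$, where $s=C\epsilon\sqrt{\log(2+K/L)}$. Since $h_{u_0}\ge0$ there, (6) follows.
- *Unrestricted members.* We have $\mathbb E(\phi(V)-h_{u_0}(V))_+\le P(\hat\Omega\setminus\Omega_{u_0})\le K\epsilon$. Take $s=4K\epsilon$, and let $G$ consist of those $v$ for which $\phi\le h_{u_0}+s$ holds at both $v$ and $-v$. Markov's inequality gives $P(V\in G)\ge\frac12\ge e^{-m}$.

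For $u\in U$, the missed part of the section at $v$ has length at least $(h_u(v)-\phi(v))_+$. By (6),

$$
\tau\ge\mathbb E\big[(\langle u-u_0,V\rangle-s)_+\,\mathbf 1_G(V)\big]\ge s\,P\big(V\in G,\ \langle u-u_0,V\rangle>2s\big).
$$

By symmetry of $G$ and of the law of $V$,

$$
P\big(V\in G,\ |\langle u-u_0,V\rangle|>2s\big)\le2\tau/\epsilon\le e^{2-L}\le e^{-6m}.
$$

Lemma A.3, applied to $U-u_0$, gives $\operatorname{vrad}(U)\le Cs/\sqrt L$. Together with (5), this proves (4) in both cases.

**Step 2: each pair carries little information.** For a responder set $\Omega$, take $f=0$ and $\Delta=2\gamma\mathbf 1_\Omega$. Choose $\sigma$ so that

$$
\Pr\big(\mathcal N(0,2\sigma^2)\le\gamma\big)=\frac12+\frac1{2a}.
$$

Assumption 2.1 then holds, and $\gamma/\sigma$ depends only on $a$.

Let $\mathbb P_\Omega$ be the law of the whole experiment, including the design's own randomness. Under two responder sets $\Omega$ and $\Omega'$, the outcomes at a point $\mathbf x$ have Kullback–Leibler divergence $2\gamma^2/\sigma^2$ if $\mathbf x\in\Omega\triangle\Omega'$, and zero otherwise. A broad design samples with density at most $4/p$ relative to $P$. The chain rule therefore gives

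$$
\mathrm{KL}(\mathbb P_\Omega\,\|\,\mathbb P_{\Omega'})\le\frac{Cn}{p}\,P(\Omega\triangle\Omega'). \tag{7}
$$

**Step 3: Fano's argument.** Put $R=e^4C_*\epsilon/\Psi$. If $c_0$ is small enough, then $R\le R_0$. Draw $u$ uniformly from the ball of radius $R$, and consider the event that the output is good for $u$.

- If the data come from $\mathbb P_{\Omega_u}$, a successful design gives this event probability at least $\frac12$.
- If the data come from $\mathbb P_{\Omega_0}$, independently of $u$, then (4) bounds its probability by $e^{-4d}$.

By data processing, the divergence between these two joint laws is at least $\frac12\cdot4d-\log2\ge d$. By (7) and Lemma A.1, it is at most $CnR/p$. Hence $n\ge c\,pd\Psi/\epsilon$. ∎

## Appendix C. Proof of Proposition 5.1

Algorithm 1 is broad, so the proposition implies the upper bounds in Theorems 4.1 and 4.2. We begin with a standard local-entropy argument, stated so that it also covers the bootstrap.

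**Lemma C.1.** For a suitable constant $C_1$, the estimate in Step 2 satisfies $|\hat\beta-\beta^*|\le C_1pd/n$ with probability at least $1-e^{-3d}$. The same holds if it is computed from a bootstrap resample of size $n$.

*Proof.* Let $r_0=pd/n$. For $\beta\in\mathcal H_p$, let $D(\beta)$ be the probability that $q_\beta\ne q^*$ at an enrolled pair. The set $\mathcal H_p$ has diameter at most $p$, and all such disagreements lie in the enrollment region. Lemma A.1 thus gives $D(\beta)\asymp|\beta-\beta^*|/p$.

Let $\ell_i$ be the zero-one loss of $q_\beta$ minus that of $q^*$ on pair $i$. Then $\mathbb E\ell_i^2=D(\beta)$ and $D(\beta)/a\le\mathbb E\ell_i\le D(\beta)$. Let $S(\beta)$ be the sum of these differences over the sample, or over the resample. Put $\psi(x)=\exp(e^x-1)$. In both cases,

$$
\mathbb Ee^{xS(\beta)}\le\big(\mathbb E\psi(x\ell_1)\big)^n.
$$

For the sample, this follows from $e^y\le\psi(y)$. For the resample, it follows from $(n^{-1}\sum_ie^{x\ell_i})^n\le\prod_i\psi(x\ell_i)$.

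For $|y|\le\frac14$ we have $\psi(y)\le1+y+2y^2$. With $x=1/(4a)$, this gives

$$
\mathbb Ee^{-xS(\beta)}\le e^{-nD(\beta)/(8a^2)},\qquad \mathbb Ee^{xS(\beta)}\le e^{nD(\beta)}.
$$

Let $\beta_0$ be a point of the separated set within $r_0$ of $\beta^*$. By Markov's inequality and Cauchy–Schwarz,

$$
\Pr\big(S(\beta)\le S(\beta_0)\big)\le\exp\Big(\frac{nD(\beta_0)}2-\frac{nD(\beta)}{16a^2}\Big).
$$

If $|\beta-\beta^*|\ge jr_0$ and $j$ exceeds a suitable constant, the right side is at most $e^{-cjd}$. At most $(2j+3)^{d+1}$ points of the separated set lie within $(j+1)r_0$ of $\beta^*$. For a large enough integer $C_1$, the failure probability is therefore at most

$$
\sum_{j\ge C_1}(2j+3)^{d+1}e^{-cjd}\le e^{-3d}.\qquad∎
$$

From now on, fix $\hat\beta$ with $|\hat\beta-\beta^*|\le r$. By choosing the constant in the proposition large, we may assume that $r\Psi/\epsilon$ is below any prescribed constant. Put $W=h_{\beta^*}(V)-\hat h(V)$. Assumption 3.3 gives

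$$
|W|\le r+r|V|,\qquad \|W\|_{L^2}\le Cr,\qquad P(|W|>s)\le2e^{-4L}. \tag{8}
$$

If $L<d$, then $\tau=\epsilon e^{1-L}$. It thus suffices to prove accuracy ε, together with missed mass zero when $L=d$ and at most $\epsilon e^{-L}$ when $L<d$.

**Steps 3 and 5.** In both cases the union is $\{t\le\hat h(v)+s\}$. If $L=d$, then $|W|\le s$ always, so no responder is missed. Otherwise, Cauchy–Schwarz and (8) bound the missed mass by

$$
\mathbb E\big[|W|\mathbf 1\{|W|>s\}\big]\le Cre^{-2L}\le\epsilon e^{-L}.
$$

In Step 3, the member has error at most $Cr\sqrt L\le Cr\Psi_{\rm lin}\le\epsilon$, because $K<C_2L$. In Step 5, each member has error at most $Cr+s/K\le Cr\Psi_{\rm any}\le\epsilon$.

**Step 4: choice of directions.** We use random directions, as in Gluskin (1989). Take $C_2\ge e^4$, so that $1\le\lambda\le\sqrt d$. Call $v$ *covered* if

$$
\max_k\langle g_k,v\rangle\ge\lambda|v|/\sqrt{3d}.
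$$

A standard Gaussian vector $\Gamma$ satisfies both $\Gamma_1\ge\lambda$ and $\sum_{i\ge2}\Gamma_i^2\le2d$ with probability at least $ce^{-\lambda^2}$. On that event, $\Gamma_1/|\Gamma|\ge\lambda/\sqrt{3d}$. Hence one uniformly random unit vector covers a given $v\ne0$ with probability at least $\pi_0=c(L/K)^{1/4}$. For $C_2$ large, we can choose the directions as follows.

- If $L<d$, then $K$ independent directions leave a given $v$ uncovered with probability at most $e^{-K\pi_0}\le e^{-2L}$. By averaging, some fixed choice has $P(V\text{ is not covered})\le e^{-2L}$.
- If $L=d$, we use the ε-net theorem (Haussler and Welzl, 1987). In a class of VC dimension $d'$, all sets of probability at least $\pi_0$ can be hit by $O((d'/\pi_0)\log(2/\pi_0))$ points. Spherical caps have VC dimension at most $d+1$, so $Cd\,(K/d)^{1/2}\le K$ directions cover every $v$.

**Step 4: accuracy.** Let $h_k$ be the boundary of member $k$. The definition of $\lambda$ gives $\sqrt L/\lambda\le C\Psi_{\rm lin}$. By Lemma A.1, the error of member $k$ is at most

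$$
\|h_k(V)-h_{\beta^*}(V)\|_{L^2}\le C(r+\varrho)\le Cr\Psi_{\rm lin}\le\epsilon/2. \tag{9}
$$

**Step 4: missed mass.** At a covered point,

$$
\max_kh_k(v)-\hat h(v)\ge r+C_3\,r|v|\sqrt{L/(3d)}. \tag{10}
$$

If $L=d$ and $C_3\ge\sqrt3$, the right side is at least $r+r|v|$. By (8), no responder is missed.

Suppose that $L<d$. The density bound gives a constant $c_1>0$ with $P(|V|<c_1\sqrt d)\le e^{-2d}$. Choose $C_3\ge2\sqrt3\,\kappa/c_1$. Outside an event of probability at most

$$
e^{-2L}+e^{-2d}+2e^{-4L}\le4e^{-2L},
$$

the vector $V$ is covered, $|V|\ge c_1\sqrt d$, and $|W|\le s$. There the right side of (10) is at least $s$, so no responder is missed.

On the exceptional event, the missed part of the section has length at most $|h_1(V)-h_{\beta^*}(V)|$. By Cauchy–Schwarz and (9), the missed mass is at most $(\epsilon/2)\cdot2e^{-L}=\epsilon e^{-L}$. ∎

## Appendix D. Proof of Corollary 5.2

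(a) Denote the constant in the statement by $C_4$, and put $\tau=\epsilon(K+2)^{-C_4\rho^2}$. The hypothesis on $K$ gives $L>C_4\rho^2\log(K+2)$. Since $L\ge1$, it follows that $\Psi_{\rm lin}\ge\rho\sqrt{C_4}$. Theorem 4.1 with $\delta=\frac12$ now gives

$$
\Lambda_{\rm lin}\ge c\,\frac{pd}{\epsilon}\,\rho\sqrt{C_4}=c\sqrt{C_4}\,n>n
$$

for $C_4$ large. On some instance, the committee is therefore good with probability below $\frac12$. It is accurate with probability at least $\frac56$, so it misses more than $\tau$ with probability at least $\frac13$.

(b) We may take $c\le1$, so that $K\le e^d$. By Lemmas C.1 and A.1, there is a constant $\rho\ge1$ such that all members have error at most $\rho\,pd/n$ with probability at least $1-Ke^{-3d}\ge\frac56$. The conditions $n\ge Cd^{3/2}$ and $\log(K+2)\le cd$ give the remaining hypotheses of part (a). ∎

## Appendix E. Proof of Theorem 4.4

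(a) The claim is immediate if $P(\mathrm{DIS}(\mathcal C))=0$. Otherwise put $\eta=P(\mathrm{DIS}(\mathcal C))/(2K)$. A VC class is totally bounded in $L^1(P)$, so $\mathcal C$ contains a finite $\eta$-cover $\mathcal C'$.

We use a first-order optimality argument in the manner of Kiefer and Wolfowitz (1960). For a distribution $\mu$ on $\mathcal C'$, put $\pi(\mathbf x)=\sum_q\mu(q)q(\mathbf x)$. Choose $\mu$ to minimize $\mathbb E(1-\pi(\mathbf X))^{K+1}$. The derivative toward the point mass at any $q\in\mathcal C'$ is nonnegative, which gives

$$
\mathbb E\big[q\,(1-\pi)^K\big]\le\mathbb E\big[\pi(1-\pi)^K\big]\le\frac{P(\mathrm{DIS}(\mathcal C))}{eK}.
$$

The last step holds because $\pi(1-\pi)^K$ is at most $1/(eK)$ and vanishes outside $\mathrm{DIS}(\mathcal C)$.

The left side is the expected missed mass when the target is $q$. Passing from $q$ to a target $q^*\in\mathcal C$ within distance $\eta$ adds at most $\eta$. Since $1/e+1/2<1$, the claim follows.

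(b) Let $P$ be uniform on $[0,1]$, and put $J=4K$ and $s=2\tau/\vartheta$. Choose pairwise disjoint intervals: $I_0$ of mass $p$, then $I_1,\dots,I_J$ of mass $s$ each, and $A_1,\dots,A_J$ of mass $2\tau$ each. Their total mass is at most $p+16K\tau\le2p\le1$. The class consists of the sets

$$
\Omega_j=I_0\cup I_1\cup\dots\cup I_j\cup A_j,\qquad j=1,\dots,J.
$$

Each has mass in $[p,2p]$.

*VC dimension.* A point of $A_j$ lies in only one member, so it belongs to no shattered pair. On the remaining points the members are nested. The VC dimension is therefore one.

*Disagreement coefficient.* For $i\ne j$,

$$
P(\Omega_i\triangle\Omega_j)=|i-j|s+4\tau\le12K\tau/\vartheta. \tag{11}
$$

A ball of radius $r<4\tau$ contains only its center. A ball of radius $r\ge4\tau$ contains at most $2r/s+1$ members, and its disagreement region has mass at most

$$
2\tau(2r/s+1)+2r\le5\vartheta r.
$$

Hence $\theta\le5\vartheta$.

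*Label bound.* Use the outcome model from Step 2 of Appendix B. The committee contains at most $K$ of the $4K$ members. Under $\mathbb P_{\Omega_1}$, some $\Omega_j$ therefore belongs to it with probability at most $\frac14$.

Under $\mathbb P_{\Omega_j}$, that member must be present with probability at least $\frac12$, since otherwise the committee misses $A_j$, which has mass $2\tau$. Pinsker's inequality, (7) and (11) give

$$
\frac18\le\mathrm{KL}(\mathbb P_{\Omega_j}\,\|\,\mathbb P_{\Omega_1})\le\frac{CnK\tau}{p\vartheta}.
$$

Thus $n\ge c\,p\vartheta/(K\tau)$. ∎
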